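# Private Targeting in a Stream: A Square-Root Threshold for Advertisers with Many Ads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad inserted in a news feed lowers the chance that the user reaches later ads. Ieong, Mahdian and Vassilvitskii modeled this effect and gave a truthful 4-approximation when each advertiser has one ad and its valid positions are public. They asked what happens when advertisers choose their own targeting. We answer this question for advertisers who may own many ads, keeping the original rule that only ads targeting a position may fill it.

Let $k$ be the expected session length, which is part of the input. Unless NP ⊆ P/poly, no polynomial-time deterministic or universally truthful mechanism approximates welfare within $k^{1/2-\epsilon}$, even if every ad targets at most two positions. A deterministic truthful mechanism achieves $O(\sqrt k)$, so the exponent is tight. In contrast, a mechanism that is truthful in expectation achieves $1+\epsilon$. When each advertiser has one ad, the lower bound still holds for maximal-in-range mechanisms, but a universally truthful posted-price mechanism achieves $O(\log k)$.

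**Keywords:** Newsfeed Advertising; Mechanism Design; Hardness of Approximation

## 1. INTRODUCTION

An advertiser on a social network usually submits a campaign: a collection of ads, each with a bid and a description of the content next to which it should appear. The network inserts some of these ads into a user's feed. Every insertion uses up attention, so the value of an ad depends on the number of ads above it.

Ieong, Mahdian and Vassilvitskii [12] formalized this as the Stream Advertising problem. They gave a polynomial-time approximation scheme (PTAS) and a deterministic truthful 4-approximation. Their mechanism assumes that an advertiser's only private information is one number. Their paper closes by asking about advertisers who can also misreport their targeting.

Private targeting changes the problem. With one private number, it is enough that a higher bid never lowers exposure. An advertiser who controls its targeting can compare different placements, and must be given the one it likes best at the offered prices. The comparison depends on exact discounts, which the known approximation algorithms round away.

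### 1.1 Our Contributions

Let $q$ be the probability that the user quits after each item, and let $k=\lceil 1/q\rceil$. We prove the following bounds for polynomial-time mechanisms with private rewards and private targeting. Here $\epsilon>0$ is any constant, and the lower bounds assume NP ⊄ P/poly.

| Mechanisms | Ads per advertiser | Achievable ratio | Impossible ratio |
|---|---|---|---|
| Deterministic or universally truthful | any number | $\frac{e}{e-1}\sqrt k$ | $k^{1/2-\epsilon}$ |
| Truthful in expectation | any number | $1+\epsilon$ | |
| Maximal-in-range, or distributions over these | one | $\frac{e}{e-1}\sqrt k$ | $k^{1/2-\epsilon}$ |
| Universally truthful | one | $32\lceil\log_2 k\rceil$ | |

The main result is the lower bound in the first row (Theorem 2). It assumes nothing about the form of the mechanism. It needs only two positions per ad, whereas with one position per ad the optimum can be implemented truthfully. The first two rows separate the two standard notions of randomized truthfulness by a polynomial factor, on a natural problem with explicit bids and a PTAS.

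The proof rests on a combinatorial statement (Lemma 4). A mechanism that beats $\sqrt k$ by a polynomial factor must use $t^{\Omega(t)}$ different matchings between some $t$ ads and some $t$ positions. We show that the solution of an NP-hard placement problem can be planted in any family of this size, without knowing the solution. Truthfulness then forces the mechanism to find it.

The lower bound has two restrictions. First, it uses an advertiser who owns many ads. The last row of the table shows that it fails for universally truthful mechanisms when everyone owns one ad. Second, it uses the feasibility rule of [12], which does not let the network pad the feed with untargeted ads. We return to both points in Section 8.

## 2. RELATED WORK

The stream model is related to cascade models of sponsored search [2, 14]. Zhang, Sarpe and Gionis [22] gave fast 2-approximation algorithms for it, without incentives. Farina and Gatti [11] obtained truthful cascade auctions by restricting the order of the ads, an idea we use in Section 4.

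Balseiro et al. [3] introduced a cascade model with a click rate for every ad and position. For that model, Liu et al. [15] and Jiang, Gao and Cai [13] gave truthful-in-expectation 2-approximations by omitting ads at random. Section 6 combines their thinning idea with the tiers of [12]. In all of these mechanisms, an advertiser has one private number.

Papadimitriou, Schapira and Singer [18] introduced the strategy of showing that a good truthful mechanism has a large range, and that a large range contains a hard problem. See [6] for generalizations. Buchfuhrer, Schapira and Singer [4] showed that truthfulness can be hard with a single agent. Dobzinski and Vondrák [10] proved hardness for combinatorial auctions through the menu of one bidder, using valuations described by circuits. We follow this general strategy.

Shattering results for permutations, such as [5], control the relative order of a few elements. Our reduction also needs exact positions, a prescribed interleaving, and competition between ads for a position. One ingredient of our proof is the conditioning argument known as correlation rounding [16, 20].

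Dobzinski and Dughmi [8] first separated universal truthfulness from truthfulness in expectation, by a factor of 2 in a restricted multi-unit auction. Dobzinski [7] constructed a domain with an approximation scheme in which efficient deterministic mechanisms have unbounded ratio, although universally truthful ones achieve 2.

## 3. PROBLEM FORMULATION

There are $n$ ads, $m$ positions, and a rational quitting probability $q\in(0,1)$. Write $\beta=1-q$ and $k=\lceil 1/q\rceil$. Ad $i$ has a reward $r_i\ge0$ and a possibly empty targeting set $S_i\subseteq[m]$. Its *weight* at position $j$ is

$$w_{ij}=\begin{cases}r_i\beta^j&\text{if }j\in S_i,\\0&\text{otherwise.}\end{cases}$$

A *placement* $M$ is a matching of ads to positions. It is *feasible* if $j\in S_i$ for all $(i,j)\in M$. The *rank* $z_j$ is the number of ads that $M$ places before position $j$. As in [12], the welfare is

$$U(M)=\sum_{(i,j)\in M}w_{ij}\beta^{z_j}.$$

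Let $OPT$ denote its maximum. Deleting an ad of weight zero never lowers $U$, so the maximum is attained by a feasible placement.

The ads are partitioned among advertisers, and ownership is public. An advertiser's private *type* lists $(r_i,S_i)$ for its ads. Its utility is their contribution to $U(M)$ minus its payment. A mechanism receives reported types and outputs payments and a placement that is feasible for the reports.

A deterministic mechanism is *truthful* if reporting the true type is a dominant strategy. A randomized mechanism has a seed of independent uniform numbers in $[0,1]$. It flips a coin of rational bias by comparing the bias with the next number. It is *universally truthful* if it is truthful for every seed, and *truthful in expectation* if true reports maximize expected utility. Running-time bounds hold for every seed. A mechanism has ratio $\alpha$ if its expected welfare is always at least $OPT/\alpha$.

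A mechanism is *maximal-in-range* if it maximizes reported welfare over a family of placements that does not depend on the reports. VCG payments make it truthful and individually rational, at the cost of one more optimization per advertiser [17]. The same holds in expectation for a fixed family of lotteries [8].

We use the following form of Lemma 2 of [12].

**Lemma 1.** *The first $h$ ads of an optimal placement contribute at least $(1-\beta^h)OPT$.*

*Proof.* Deleting them multiplies the contribution of any remaining ads by $\beta^{-h}$, and the result is at most $OPT$. □

## 4. WARM UP: TWO TRACTABLE RANGES

### 4.1 Finely Targeted Ads

Suppose that every targeting set has at most one position. The optimum $V_j$ over positions $j,\dots,m$ then satisfies

$$V_j=\max\Big\{V_{j+1},\ \max_i w_{ij}+\beta V_{j+1}\Big\},\qquad V_{m+1}=0.$$

This is the bottom-up algorithm of [12]. With VCG payments it is truthful and optimal for any ownership of the ads.

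### 4.2 Ordered Placements

Now allow arbitrary sets. Call a placement *ordered* if the indices of its ads are increasing along the feed, or decreasing along the feed. We analyze this range with the weighted Erdős–Szekeres theorem (see [21]), and include a known short proof of that theorem.

**Theorem 1.** *For any ownership of the ads, there is a deterministic truthful polynomial-time mechanism with ratio $\frac e{e-1}\sqrt k$.*

*Proof.* The best ordered placement can be taken to be feasible. It is found by dynamic programming over the last ad, the last position and the number of ads. Output it and charge VCG payments.

Let $c_1,\dots,c_h$ be the contributions of the first $k$ ads of an optimal placement, or of all its ads if there are fewer. By Lemma 1, they sum to at least $(1-1/e)OPT$. Let $X_s$ and $Y_s$ be the largest total contributions of an increasing and of a decreasing subsequence ending at the $s$-th ad. Let $\Lambda$ be the largest of all these numbers.

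If $s<s'$, then $X_{s'}\ge X_s+c_{s'}$ or $Y_{s'}\ge Y_s+c_{s'}$. Hence the open squares $(X_s-c_s,X_s)\times(Y_s-c_s,Y_s)$ are disjoint subsets of $[0,\Lambda]^2$, and

$$\Lambda^2\ge\sum_s c_s^2\ge\frac1k\Big(\sum_s c_s\Big)^2.$$

Keep only the subsequence that attains $\Lambda$. Its ranks can only decrease, so it is an ordered placement of welfare at least $\Lambda$. □

## 5. THE LOWER BOUND

We now show that the exponent in Theorem 1 cannot be improved. Throughout this section, $n=m=k=1/q$ and one advertiser owns every ad. Since $k\ge2$, we have $\beta^k\ge1/4$.

We first define an NP-hard quadratic problem. We encode it on a small configuration of ads and positions, which we call a frame. We then find frames in every large family of matchings. Finally, we extract such a family from the mechanism.

### 5.1 A Quadratic Problem

An instance of WINDOWS has variables $x_1,\dots,x_s\in\{0,1\}$. Each variable $x_g$ has an index $\ell_g\in\{1,\dots,g\}$ and positive integers $c_g,u_g$, written in unary. Its *window* is $x_{\ell_g},\dots,x_{g-1}$. The question is whether

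$$Q(x)=\sum_{g=1}^s x_g\Big(c_g-u_g\sum_{h=\ell_g}^{g-1}x_h\Big)$$

can reach a given integer $T$. The instance is *$Z$-bounded* if $s$ and all $c_g,u_g$ are at most $Z$.

**Lemma 2.** WINDOWS *is NP-hard.*

*Proof.* We reduce from independent set in a graph $G=(V,E)$, simulating Poljak's double subdivision of edges [19]. List two variables $\bar v,v$ for each vertex. After all of these, list four variables $y,y',\bar y',\bar y$ for each edge $e=vv'$.

Let $2n_e$ be the number of variables strictly between $v$ and this $y$. Define $2n'_e$ in the same way with $v'$ in place of $v$. Put $\Gamma=2s^2+1$, where $s=2|V|+4|E|$, and use these parameters.

| Variable | Window starts at | $u$ | $c$ |
|---|---|---|---|
| $\bar v$ | (empty) | $1$ | $\Gamma$ |
| $v$ | $\bar v$ | $2\Gamma$ | $\Gamma+1$ |
| $y$ | $v$ | $1$ | $\Gamma+1+n_e$ |
| $y'$ | $v'$ | $1$ | $3\Gamma+1+n'_e$ |
| $\bar y'$ | $y'$ | $6\Gamma$ | $3\Gamma$ |
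| $\bar y$ | $y$ | $2\Gamma$ | $3\Gamma$ |

Collecting the multiples of $\Gamma$ gives $Q=\Gamma Q_1+Q_0$ with $|Q_0|\le s^2$. Call an assignment *balanced* if each barred variable is the complement of its partner.

A vertex contributes $v+\bar v-2v\bar v$ to $Q_1$. This is 1 if its pair is complementary and 0 otherwise. An edge contributes

$$3(y'+\bar y'-2y'\bar y')+y+\bar y\big(3-2(y+y'+\bar y')\big).$$

If $y'\neq\bar y'$, this equals $3+y+\bar y-2y\bar y$. If $y'=\bar y'$, it is at most 3. So $Q_1=|V|+4|E|$ on balanced assignments, and $Q_1$ is smaller by at least one on all others. Every maximizer of $Q$ is therefore balanced.

In a balanced assignment, the windows of $y$ and $y'$ sum to $v+n_e$ and $v'+n'_e+y$. Thus

$$Q_0=\sum_{v\in V}v+\sum_{e=vv'}\big(y(1-v)+y'(1-v')-yy'\big).$$

The maximum of an edge's term over its $y,y'$ is $1-vv'$. The maximum of $\sum_v v-\sum_{vv'\in E}vv'$ is the independence number $\alpha(G)$. Hence $\max Q=\Gamma(|V|+4|E|)+|E|+\alpha(G)$. □

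### 5.2 Frames

Fix a $Z$-bounded instance of WINDOWS.

**Definition 1.** A *frame* specifies, for each $g\le s$, a lead ad $i_g$, a nonempty set $C_g$ of substitute ads, and positions $a_g<b_g$, such that:

- **(F1)** the $2s$ sets $\{i_g\},C_g$ are pairwise disjoint, and the $2s$ positions are distinct;
- **(F2)** $a_g<b_h<b_g$ if and only if $\ell_g\le h<g$;
- **(F3)** $b_g-a_g>16Z^2$.

A placement *realizes* $x\in\{0,1\}^s$ if it consists of exactly the following. When $x_g=0$, ad $i_g$ is at $a_g$. When $x_g=1$, ad $i_g$ is at $b_g$ and an ad of $C_g$ is at $a_g$.

The mechanism will determine which frames are useful to us, so the encoding must work on every frame.

**Lemma 3.** *Let $k\ge300Z^4$. Given a frame, one can compute in polynomial time a number $K$ and a type with all $|S_i|\le2$ such that:*

1. *every optimal feasible placement realizes some $x$;*
2. *every placement $M$ realizing $x$ satisfies $|U(M)-K-qQ(x)|\le q/10$.*

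*Proof.* Give $i_g$ the set $\{a_g,b_g\}$ and the reward $u_g\beta^{-b_g}$. Its weight is $u_g$ at $b_g$ and $A_g=u_g\beta^{a_g-b_g}$ at $a_g$. By (F3) and $\beta^k\ge1/4$,

$$16qZ^2<A_g-u_g\le3Z.$$

Define

$$d_g=c_g+u_g\,|\{h:a_g\le a_h<b_g\}|+\sum_{h:\,a_h>b_g}A_h,$$

so that $0\le d_g\le6Z^2$. Give every ad of $C_g$ the set $\{a_g\}$, and choose its reward so that its weight there is $A_g-u_g+qd_g$. All other ads have empty sets. Every nonzero weight lies in $(16qZ^2,4Z]$, and all rewards have bit length polynomial in $k$.

A feasible placement has at most $2Z$ ads, of total weight at most $8Z^2$. Adding a feasible pair costs the other ads at most $8qZ^2$. The new ad contributes more than $16qZ^2\beta^{2Z}\ge8qZ^2$. So every optimal feasible placement is a maximal matching. It contains each $i_g$, because no other ad targets $b_g$. It fills each $a_g$, because $C_g$ is nonempty. This proves the first claim.

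Now let $M$ realize $x$. Replace each $\beta^z$ in $U(M)$ by $1-qz$. The error per unit of weight is at most $q^2z^2/2\le2q^2Z^2$, so the total error is at most $16q^2Z^4$. The weight at $a_g$ is $A_g+x_g(qd_g-u_g)$ and the weight at $b_g$ is $x_gu_g$. The resulting expression is

$$\sum_g A_g(1-qz_{a_g})+q\sum_g x_g\big(d_g-u_g(z_{b_g}-z_{a_g})\big)-q^2\sum_g x_gd_gz_{a_g}.\tag{1}$$

The last term has absolute value at most $12q^2Z^4$. Every $a_h$ is filled, and $b_h$ is filled exactly when $x_h=1$. Using (F2),

$$z_{a_g}=|\{h:a_h<a_g\}|+\sum_{h:\,b_h<a_g}x_h,$$

$$z_{b_g}-z_{a_g}=|\{h:a_g\le a_h<b_g\}|+\sum_{h=\ell_g}^{g-1}x_h.$$

By the choice of $d_g$, the first two terms of (1) add up to $K+qQ(x)$, where

$$K=\sum_g A_g\big(1-q\,|\{h:a_h<a_g\}|\big).$$

The total error is at most $28q^2Z^4\le q/10$. □

### 5.3 Planting a Solution in a Large Family

The next lemma is the central step. Its sampler does not know $x$.

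**Lemma 4.** *Fix an integer $D\ge18$, let $B$ be a sufficiently large integer, and let $t=B^D\le k$. Let $\mathcal F$ be a family of at least $B^{16t}$ perfect matchings between a set of $t$ ads and a set of $t$ positions. There is a table of size polynomial in $k$, depending only on $\mathcal F$, with the following property.*

*Given the table and a $Z$-bounded instance of* WINDOWS *with $2Z\le B^{1/(5D)}$, one can sample a tuple $(i_g,C_g,a_g,b_g)_{g\le s}$ in polynomial time. For every fixed $x\in\{0,1\}^s$, with probability at least $1/2$, the tuple is a frame and some member of $\mathcal F$ contains a placement realizing $x$.*

*Proof.* Number the $t$ positions $0,\dots,t-1$ in feed order. Distances in the feed are at least distances in this numbering. View a matching as a bijection $\pi$ from ads to these numbers. All entropies and divergences are in base $B$.

**Step 1: fix colors and choose a segment.** The *color* of a position is its number modulo $B^{15}$. A matching gives each ad the color of its position. There are at most $B^{15t}$ colorings of the ads, so at least $B^t$ members of $\mathcal F$ give the same one. Keep only those members, and let $\pi$ be uniform among them. Every ad now has a fixed color, and $H(\pi)\ge t$.

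Write positions with $D$ digits in base $B$. Let $X_d$ list the $d$-th most significant digit of $\pi(i)$ for all ads $i$. The last 15 digits are fixed, so

$$\sum_{d=1}^{D-15}H(X_d\mid X_1,\dots,X_{d-1})\ge t.$$

Choose $d\le D-15$ and values of $X_1,\dots,X_{d-1}$ given which $X_d$ has entropy at least $t/D$. Let $\mathcal F'$ be the subfamily with these values. From now on, $\pi$ is uniform on $\mathcal F'$.

The positions sharing their first $d-1$ digits form a *segment* of length $W=B^{D-d+1}\ge B^{16}$. The $d$-th digit divides a segment into $B$ consecutive *blocks*. Throughout $\mathcal F'$, each of the $t/W$ segments is occupied by a fixed set of $W$ ads. Let $Y_i$ be the block containing $\pi(i)$. By subadditivity of entropy, the ad set $I$ of some segment satisfies

$$H\big((Y_i)_{i\in I}\big)\ge W/D.\tag{2}$$

Each color belongs to exactly $W/B^{15}\ge B$ ads of $I$.

**Step 2: make a few edges nearly independent.** Form a sequence $e_1,e_2,\dots$ of edges of $\pi$. Each is $(i,\pi(i))$ for a fresh uniform $i\in I$. The sequence is exchangeable, so the numbers

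$$\eta_\tau=H(e_{\tau+1}\mid e_1,\dots,e_\tau)$$

are nonincreasing. They lie in $[0,2D]$. Put $R=B^7$. Telescoping over $\tau=0,R,\dots,(B^8-1)R$ gives a $\tau<B^{15}$ with $\eta_\tau-\eta_{\tau+R}\le2D/B^8$.

Given a value $\xi$ of $(e_1,\dots,e_\tau)$, let $\mu_\xi$ be the law of the next edge and $P_\xi$ the joint law of the next $R$ edges. All marginals of $P_\xi$ equal $\mu_\xi$. The chain rule gives

$$\mathbb E_\xi\,\mathrm{KL}\big(P_\xi\,\|\,\mu_\xi^{\otimes R}\big)=R\eta_\tau-\sum_{j=0}^{R-1}\eta_{\tau+j}\le\frac{2D}B.$$

So the divergence exceeds $B^{-1/2}$ with probability at most $2D/\sqrt B$.

Let $\phi(\xi)\in[0,1]$ be the average over $i\in I$ of the entropy of $Y_i$ given the value $\xi$. The first $\tau$ edges have entropy at most $2DB^{15}$. By (2) and subadditivity,

$$\mathbb E_\xi\,\phi(\xi)\ge\frac1D-\frac{2DB^{15}}W\ge\frac3{4D}.$$

Thus $\phi(\xi)\ge1/(2D)$ with probability at least $1/(4D)$. For large $B$ we can therefore fix a $\xi$ with $\phi(\xi)\ge1/(2D)$ and divergence at most $B^{-1/2}$. Write $\mu=\mu_\xi$. Then $\mu(i,j)=\mu_i(j)/W$, where $\mu_i$ is the law of $\pi(i)$ given $\xi$.

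By Jensen's inequality, the divergence is at least $-\log_B\mu^{\otimes R}(\operatorname{supp}P_\xi)$. Every sequence in this support lies in a single member of $\mathcal F'$. Hence

$$\Pr\big[B^7\text{ independent edges from }\mu\text{ lie in one member of }\mathcal F'\big]\ge B^{-1/\sqrt B}\ge0.9.\tag{3}$$

**Step 3: find blocks that can be linked in any pattern.** A block $\gamma$ is *likely* for ad $i$ if $\mu_i(\gamma)\ge B^{-2}$. The other blocks have total probability at most $1/B$. If $i$ has $\lambda$ likely blocks, the entropy of its block is therefore at most $\log_B2+\log_B\lambda+1/B$.

Since $\phi(\xi)\ge1/(2D)$, at least $W/(4D)$ ads have block entropy at least $1/(4D)$. For large $B$, each of them has at least $B^{1/(5D)}$ likely blocks.

Call a pair of blocks *popular* if there are at least $W/B^3$ ads for which both are likely. At most $B^2\cdot W/B^3<W/(4D)$ ads have an unpopular pair of likely blocks. So some ad has at least $B^{1/(5D)}$ likely blocks, all pairs of which are popular. List these blocks in feed order as $\gamma_1,\gamma_2,\dots$. There are at least $2s$ of them.

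The table records $I$, the colors, these blocks, and the numbers $\mu_i(j)$. Each $\mu_i(j)$ is a ratio of two counts of matchings, both at most $t!$. The table therefore has polynomial size.

**Step 4: sample the frame.** Do the following independently for each $g$.

- Choose $i_g$ uniformly among the ads for which both $\gamma_{2\ell_g-1}$ and $\gamma_{2g}$ are likely.
- Draw $a_g$ from $\mu_{i_g}$ conditioned on $\gamma_{2\ell_g-1}$.
- Draw $b_g$ from $\mu_{i_g}$ conditioned on $\gamma_{2g}$.
- Let $C_g$ consist of the other ads of $I$ with the color of $i_g$.

The order of the blocks gives (F2). The positions $a_g<b_g$ both have the color of $i_g$, so they are at least $B^{15}>16Z^2$ apart. This gives (F3). Property (F1) holds whenever the lead ads have distinct colors. A lead ad has any given color with probability at most $(W/B^{15})/(W/B^3)=B^{-12}$. So (F1) fails with probability at most $s^2B^{-12}\le B^{-10}$.

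Now fix $x$. Define the *lead edge* of $g$ to be $(i_g,a_g)$ if $x_g=0$, and $(i_g,b_g)$ if $x_g=1$. The lead edges are independent, and their laws $\nu_g$ satisfy

$$\nu_g(i,j)\le\frac{B^3}W\cdot B^2\mu_i(j)=B^5\mu(i,j).$$

We couple them with the sample in (3). Give each $g$ its own batch of $B^6$ edges from that sample. Accept an edge $e$ of the batch with probability $\nu_g(e)/(B^5\mu(e))$, and take the first accepted edge. If none is accepted, draw a fresh edge from $\nu_g$. The resulting edges are independent with laws $\nu_g$. A batch has no accepted edge with probability $(1-B^{-5})^{B^6}\le e^{-B}$.

Consequently, with probability at least $0.9-Be^{-B}-B^{-10}\ge1/2$, the tuple is a frame and all lead edges lie in one matching $\pi'\in\mathcal F'$. Suppose this happens, and let $x_g=1$. The ad that $\pi'$ puts at $a_g$ lies in $I$ and has the color of $i_g$. It is not $i_g$, which is at $b_g$. So it belongs to $C_g$. Thus $\pi'$ contains a placement realizing $x$. □

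### 5.4 The Menu of a Truthful Mechanism

Consider a deterministic truthful mechanism. The type whose sets are all empty receives the empty placement. Subtract its payment from every payment, which preserves truthfulness. All payments are now nonnegative, since otherwise the empty type would misreport. No type pays more than its value, since it could imitate the empty type.

For a permutation $\sigma$ of $[k]$, the *permutation type* $\theta_\sigma$ has $r_i=1$ and $S_i=\{\sigma(i)\}$. It pays at most $k$.

Lemma 4 finds the desired placement inside a larger one, whose other ads would disturb the ranks. The next lemma shows that the advertiser can buy the desired placement alone.

**Lemma 5.** *Let $N$ be a subset of the first $t$ pairs of the placement returned on some $\theta_\sigma$, with $4t|N|\le k$. Then some report with all $|S_i|\le1$ yields exactly $N$, for a payment of at most $4k^2$.*

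*Proof.* Consider the type with $S_i=\{j\}$ and $w_{ij}=4k$ for $(i,j)\in N$, and with all other sets empty. By reporting $\theta_\sigma$, it obtains utility at least

$$4k|N|\beta^t-k\ \ge\ 4k|N|-4t|N|-k\ \ge\ 4k|N|-2k.$$

By feasibility, its true report yields a subset of $N$. A proper subset gives utility at most $4k|N|-4k$. So the true report yields $N$, and the payment is at most $4k|N|\le4k^2$. □

We can now combine the four lemmas.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$, and allow an advertiser to own any number of ads. Unless* NP ⊆ P/poly, *no polynomial-time universally truthful mechanism in the model of Section 3 has ratio $k^{1/2-\epsilon}$ for all large $k$. This holds even if $n=m=k=1/q$ and every targeting set has at most two positions.*

*Proof.* Suppose that such a mechanism exists. Choose an integer $D\ge18$ with $(2D-17)\epsilon\ge10$. We decide all $Z$-bounded instances of WINDOWS, for large $Z$, with advice that depends only on $Z$. Put

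$$B=(2Z)^{5D},\qquad t=B^D,\qquad k=B^{2D-17}.$$

These numbers are polynomial in $Z$, and they satisfy

$$k^{1/2+\epsilon}\ge32t,\qquad t^2/k=B^{17},\qquad k\ge8Zt,\qquad k\ge300Z^4.$$

*A large family.* On a permutation type, showing every ad gives welfare at least $k\beta^{2k}\ge k/16$. Each ad contributes at most 1. So the mechanism shows at least $k^{1/2+\epsilon}/16\ge2t$ ads in expectation. Fix a seed for which the number of ads shown, averaged over $\sigma$, is at least $2t$.

The mechanism is now deterministic and truthful. It shows at least $t$ ads for at least a $1/k$ fraction of the permutations. For each such permutation, record the first $t$ pairs of the output. A matching of size $t$ is contained in $(k-t)!$ permutations, so we record at least $\binom kt t!/k$ distinct matchings. Group them by their sets of ads and positions. There are at most $\binom kt^2$ groups, so one group $\mathcal F$ has

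$$|\mathcal F|\ge\frac{t!}{k\binom kt}\ge\frac1k\Big(\frac{t^2}{e^2k}\Big)^t=\frac1k\Big(\frac{B^{17}}{e^2}\Big)^t\ge B^{16t}.$$

*The advice.* The advice consists of the table of Lemma 4 and the seed. On inputs of polynomial length, only polynomially many numbers of the seed are used, and they are compared only with rationals of polynomial length. Each can be replaced by a rational of polynomial length that gives the same comparisons. So the advice has polynomial size.

*The algorithm.* Sample a tuple by Lemma 4, and reject if it is not a frame. Otherwise compute $K$ and the type of Lemma 3, and let $U$ denote welfare for that type. Multiply all rewards by $40k^3$ and run the mechanism, obtaining $M$. Accept if and only if

$$U(M)\ge K+q\big(T-\tfrac12\big).$$

If $\max Q\le T-1$, Lemma 3 gives $U(M)\le K+q(T-1)+q/10$, and the algorithm rejects.

Suppose instead that $Q(x)\ge T$ for some $x$. With probability at least $1/2$, the tuple is a frame and a member of $\mathcal F$ contains a placement $N$ realizing $x$. Since $|N|\le2Z$, Lemma 5 lets the advertiser obtain $N$ for at most $4k^2$. Truthfulness and nonnegative payments give

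$$40k^3\,U(M)\ge40k^3\,U(N)-4k^2.$$

Hence $U(M)\ge U(N)-q/10\ge K+qT-q/5$, and the algorithm accepts.

This is a randomized polynomial-time algorithm with polynomial advice and one-sided error. Repeating it and fixing its coins [1] puts WINDOWS in P/poly. Lemma 2 then gives NP ⊆ P/poly. □

**Corollary 1.** *If every advertiser owns one ad, the conclusion of Theorem 2 holds for maximal-in-range mechanisms and for distributions over them.*

*Proof.* A maximal-in-range allocation rule, with no payments, is truthful for an advertiser who owns all the ads. Apply Theorem 2. □

## 6. TRUTHFULNESS IN EXPECTATION

The reduction exploits small differences between discounts. The PTAS of [12] ignores these differences by giving all ads in a tier the same discount. Random thinning [13, 15] makes such rounded discounts exact in expectation.

**Theorem 3.** *For every fixed $\epsilon\in(0,1)$ and any ownership of the ads, there is a polynomial-time mechanism that is truthful in expectation and has expected welfare at least $(1-\epsilon)^2OPT$.*

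*Proof.* Put $h=\min\{n,\lceil\epsilon/q\rceil\}$ and $L=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$. A *plan* consists of cut points $0=j_0\le j_1\le\dots\le j_L\le m$ and a placement. The placement has at most $h$ ads in each tier $(j_{l-1},j_l]$ and none after $j_L$. An ad in tier $l$ has *target discount* $\beta^{lh-1}$.

Each plan defines a lottery. Let $\delta_1,\delta_2,\dots$ be the targets of its ads in feed order. Keep the $s$-th ad independently with probability

$$\kappa_s=\delta_s/\rho_s,\qquad\text{where }\rho_s=\prod_{s'<s}(1-q\kappa_{s'}).$$

If this ad is in tier $l$, then $s\le lh$. By induction, $\rho_s\ge\beta^{s-1}\ge\delta_s$, so $\kappa_s\le1$. Also $\rho_{s+1}=\rho_s-q\delta_s$, so these numbers have polynomial length.

If $z$ ads are kept before the $s$-th, then $\mathbb E[\beta^z]=\rho_s$. Its expected contribution is therefore exactly $\kappa_s\rho_sw_{ij}=\delta_sw_{ij}$, whatever its true weight $w_{ij}$ is.

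We maximize reported expected welfare over all plans. There are at most $(m+1)^L$ choices of cut points. For each choice, the problem is a maximum-weight matching with a capacity on each tier, which is a flow problem [12]. Deleting a pair of weight zero changes no other target, so the best plan can be taken to be feasible. The lotteries do not depend on the reports, so VCG payments give truthfulness in expectation.

For the welfare bound, cut an optimal placement after every $h$ ads and keep the first $L$ tiers. If $h=n$, nothing is discarded. Otherwise, by Lemma 1, the discarded ads contribute at most $\beta^{Lh}OPT\le\epsilon\,OPT$. Each remaining ad has a target at least $\beta^{h-1}\ge1-\epsilon$ times its original discount $\beta^{z_j}$. □

## 7. A PRACTICAL MECHANISM FOR SINGLE ADS

When every advertiser has one ad, posted prices avoid the barrier of Corollary 1. We use the increasing reserve of the greedy algorithm in [12], with a fixed priority order in place of bidding for each position. The reserve comes from standard random sampling, as in [9].

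Let $v_i=\max_j w_{ij}$ and $L=\lceil\log_2k\rceil$.

**Mechanism 1.**

1. With probability $1/2$, run VCG over placements of at most one ad, and stop.
2. Put each ad in a sample independently with probability $1/2$. Sampled ads are not shown and pay nothing. Let $P$ be the largest $v_i$ in the sample, or 0 if the sample is empty.
3. Choose $l$ uniformly from $\{1,\dots,L\}$ and set $R=2^{-l}P$.
4. Scan the feed from the top. Give position $j$ to the unsampled, unplaced ad of least index with $j\in S_i$ and $w_{ij}\ge R$, if there is one. Charge it $R\beta^{z_j}$, which corresponds to a price of $R\beta^{-j}$ per view.

**Theorem 4.** *If every advertiser owns one ad, Mechanism 1 is universally truthful and has ratio $32\lceil\log_2k\rceil$.*

*Proof.* Fix the seed. Step 1 is truthful, and a sampled ad has nothing to gain. An unsampled ad $i$ cannot affect $R$. Until it is placed, the scan proceeds as it would without $i$.

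Call a position *available* if the scan without $i$ leaves it empty or gives it to an ad of larger index. Any report gives $i$ either nothing or an available position $j$. In the latter case its utility is $\beta^{z_j}(w_{ij}-R)$, with $z_j$ taken from the scan without $i$. Among positions $j\in S_i$ with $w_{ij}\ge R$, both factors are nonnegative and nonincreasing in $j$. All other positions give utility at most zero. The true report obtains the first available position of the former kind, if there is one, and so it is optimal.

For the welfare bound, Step 1 contributes $\frac12\max_iv_i$, which suffices if $n=1$. Otherwise let $v'\ge v''$ be the two largest values $v_i$. Delete the two corresponding ads from an optimal placement, obtaining $M$ with $U(M)\ge OPT-2v'$. Condition on reaching Step 2, sampling the second of these ads, and not sampling the first. This event has probability $1/8$ and gives $P=v''$.

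Let $n_y$ be the number of pairs in $M$ of weight at least $y$. The function $\psi(x)=(1-\beta^x)/q$ is increasing, concave and at most $k$. Writing $R_l=2^{-l}P$, we have

$$U(M)\le\int_0^P\psi(n_y)\,dy\le kR_L+\sum_{l=1}^LR_l\,\psi(n_{R_l}).$$

Since $kR_L\le v'$, the last sum is at least $OPT-3v'$.

Fix $R$ with $n_R>0$, and let $X$ be the number of unsampled ads among these $n_R$ pairs. The scan finds a maximal matching of eligible pairs, so it shows at least $X/2$ ads. By concavity, its welfare is at least

$$R\,\psi(X/2)\ge R\,\psi(n_R)\,\frac{X}{2n_R}.$$

The expectation of the right side is $R\psi(n_R)/4$. The expected welfare of the mechanism is thus at least

$$\frac{v'}2+\frac{OPT-3v'}{32L}\ge\frac{OPT}{32L}.\qquad\square$$

## 8. CONCLUSION

With private targeting and advertisers who own many ads, the best polynomial-time deterministic or universally truthful approximation for Stream Advertising has exponent exactly $1/2$ in the session length, unless NP ⊆ P/poly. Truthfulness in expectation reduces the loss to $1+\epsilon$.

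Two questions remain open. The first is the best deterministic ratio when every advertiser has one ad. By Corollary 1, a polynomial improvement over $\sqrt k$ cannot be maximal-in-range.

The second concerns a network that may pad the feed with its own ads, which the model of [12] does not allow. Filling every empty position fixes all ranks, so VCG then gives a constant ratio when $m=O(k)$. Our lower bound therefore does not carry over to that model. We do not know whether padding gives a deterministic constant ratio for much longer feeds.
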